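# On-line Shortest Paths with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In the on-line shortest path problem an algorithm repeatedly routes a packet through an acyclic digraph and competes with the best fixed path. Multiplicative updates solve this problem efficiently, but for a given graph their regret bounds can be far from optimal.

We give an efficient update whose regret over $T$ trials is at most $\Gamma\sqrt{T+2+\ln T}$. Here $\Gamma$ is the maximum, over all unit flows, of a weighted sum of the Gaussian isoperimetric function of the edge flows. We then show that $\Gamma$ is the right constant for planar digraphs, and in particular for series parallel ones, under the usual assumption that all paths have the same number of edges. The ratio between our bound and the minimax regret tends to one as the graph becomes wide, with only logarithmically many trials required. For every fixed planar graph the ratio is asymptotically at most $\sqrt{\pi/2}<1.26$. Without planarity the leading constant can be smaller than $\Gamma$, but the update remains optimal up to a universal factor at every horizon.

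**Keywords:** On-Line Algorithms, Shortest Paths, Minimax Regret, Planar Digraphs, Gaussian Isoperimetric Function.

## 1. Introduction

Many on-line problems have exponentially many experts that are assembled from a few components. The standard example has one expert for each source-to-sink path of a digraph, and the loss of a path is the sum of edge losses in $[0,1]$. Takimoto and Warmuth (2003) showed that the Weight Pushing algorithm runs Hedge on these experts with one weight per edge. For an acyclic graph of depth $D$, initial path weights $W_1$ and a parameter $\beta$, the losses $\lambda_t$ of their algorithm satisfy

$$\sum_{t=1}^T\lambda_t\le \frac{\ln(1/\beta)}{1-\beta}\sum_{t=1}^T\ell_{t,P}+\frac{D}{1-\beta}\ln\frac1{W_{1,P}}\tag{1.1}$$

for every path $P$. After tuning, the regret is $O(D\sqrt{T\ln|\mathcal P|})$, where $\mathcal P$ is the set of paths. Their Theorem 3 improves the factor $D$ for series compositions. The shape of the graph therefore matters, and one would like to know the best guarantee that a given graph admits.

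In this paper we answer this question for planar graphs, including the leading constant when the graph is wide. Our algorithm also stores one number per edge and renormalizes with one number per vertex. The exponential function is replaced by a function derived from the normal distribution.

The analysis charges each edge as if the adversary played a separate optimal game on it. This looks wasteful, because flow conservation ties the edges together, and because heavily and lightly used edges call for different strategies. Our main point is that on a planar graph the adversary can play all these games at once.

**Paper outline:** Section 2 defines the problem and states the main theorem, and Section 3 evaluates it on some examples. Section 4 gives the algorithm. The lower bounds for planar graphs are in Section 5, and Section 6 treats graphs with crossings. We close with open problems in Section 7. Two lemmas are proved in the appendices.

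**Relationship to previous work:** The closest improvement of (1.1) is the Component Hedge algorithm of Koolen, Warmuth and Kivinen (2010). With $m$ edges and paths of $D$ edges, its regret is $O(D\sqrt{T\ln(m/D)})$. This order is optimal for the worst graph with these parameters, and Hedge cannot attain it in general (Audibert, Bubeck and Lugosi, 2014). Fan et al. (2025) study individual combinatorial sets when the loss of a whole action is bounded, and Soleymani et al. (2026) give instance-dependent bounds for extensive-form games. Gatmiry, Schneider and Jegelka (2024) compute regularizers that are optimal up to a constant factor, in time exponential in the dimension. Leading constants are classical for two parallel edges (Cover, 1965) and for many parallel edges (Cesa-Bianchi et al., 1997). We know of no earlier result of this kind for all series parallel or all planar graphs.

Several of our tools are borrowed. Mertens and Zamir (1977) found that the Gaussian isoperimetric function governs the variation of a bounded martingale. De Meyer (1998) explained this by a coupling with a normal variable, and Appendix A combines his idea with the standard Stein kernel comparison. Zhang and Ramdas (2026) use Stein's method for sharp one-dimensional regret bounds, and Negrea et al. (2021) use regularizers of similar growth for experts. Our potential argument is a relaxation in the sense of Rakhlin, Shamir and Sridharan (2012). Quantities like $\Gamma$ occur in the critical path bounds of Meilijson and Nádas (1979). The representation of planar flows by face potentials is also classical (see Hassin, 1981).

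## 2. The On-line Shortest Path Problem

Let $G$ be an acyclic digraph with $m$ edges, a source and a sink. Parallel edges are allowed, and a *path* always runs from the source to the sink. We assume that every edge lies on some path and that no edge lies on all paths. Other edges can be deleted or contracted without changing the regret. A *unit flow* is a convex combination of incidence vectors of paths.

Each edge has a known range $[\mu_e-c_e,\mu_e+c_e]$ with $c_e>0$. The *standard ranges* are $[0,1]$. The horizon $T$ is known, and trial $t$ has three steps.

1. The algorithm chooses transition probabilities on the edges. They induce a unit flow $f_t$, where $f_{t,e}$ is the probability of using $e$.
2. Lengths $d_{t,e}=\mu_e+c_e\xi_{t,e}$ with $|\xi_{t,e}|\le1$ are revealed.
3. The algorithm loses $\lambda_t=f_t\cdot d_t$, and a path $P$ loses $\ell_{t,P}=\sum_{e\in P}d_{t,e}$.

The regret is $\sum_t\lambda_t-\min_P\sum_t\ell_{t,P}$. Let $R_T$ be the smallest worst-case regret of any algorithm on $G$, efficient or not.

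The ranges are *balanced* if $\sum_{e\in P}\mu_e$ is the same for all paths. This holds for the standard ranges when all paths have $D$ edges, which is the setting of Audibert et al. (2014). It also holds for the ranges $[-1,1]$ on any graph. Only our lower bounds need balance.

Let $N$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. The *Gaussian isoperimetric function* is $I(x)=\varphi(\Phi^{-1}(x))$, with $I(0)=I(1)=0$. Equivalently, $I(x)=\mathbb E[N;N>z]$, where $\Pr(N>z)=x$. It is concave and symmetric about $1/2$, and

$$I'=-\Phi^{-1},\qquad I''=-1/I,\qquad I(x)\le x\sqrt{2\ln(1/x)}.\tag{2.1}$$

The two sides of the last inequality are asymptotically equal as $x\to0$. Define

$$\Gamma=\max_f\sum_ec_eI(f_e),\qquad \Delta=\max_P\sum_{e\in P}c_e,$$

where $f$ ranges over the unit flows. The ratio $\Gamma/\Delta$ measures the width of the graph. For $K$ identical disjoint paths it is about $\sqrt{2\ln K}$.

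To cover short horizons we truncate $I$. Let $\sigma_0^2=1$ and $\sigma_n^2=\sigma_{n-1}^2+\exp(1/(2\sigma_{n-1}^2))$. Since $\sigma_{n-1}^2\ge n$ and $e^{1/(2n)}\le1+1/n$, we have $\sigma_n^2\le n+2+\ln n\le3n$ for $n\ge1$. Put

$$\psi_n(x)=\min\{\sigma_nI(x),\,2nx(1-x)\},\qquad \Psi_n(f)=\sum_ec_e\psi_n(f_e),\qquad \Gamma_T=\max_f\Psi_T(f).$$

**Theorem 1** *The algorithm of Section 4 has regret at most*

$$\Gamma_T\le\Gamma\sqrt{T+2+\ln T}.$$

*If the ranges are balanced, then the following lower bounds hold.*

*(a) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every planar $G$ and every $T\ge C_\varepsilon\ln m$,*

$$R_T\ge\big((1-\varepsilon)\Gamma-C_\varepsilon\Delta\big)\sqrt T.$$

*(b) For every planar $G$, $\ \liminf_{T\to\infty}R_T/\sqrt T\ge\sqrt{2/\pi}\;\Gamma$.*

*(c) For every $G$ and every $T\ge1$, $\ R_T\ge\Gamma_T/840$.*

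In particular, for balanced planar instances with $\Gamma/\Delta\to\infty$ and $T/\ln m\to\infty$,

$$R_T=(1+o(1))\,\Gamma\sqrt T,\tag{2.2}$$

and the algorithm attains this value. The source and the sink need not lie on a common face.

## 3. Some Digraphs That Illustrate the Bound

Consider the standard ranges on a graph whose paths all have $D$ edges. The edges form $D$ layers, of sizes $m_1,\dots,m_D$. Concavity and (2.1) give

$$\Gamma\le\frac12\sum_{i=1}^Dm_iI(1/m_i)\le D\sqrt{\tfrac12\ln(m/D)}.$$

The first inequality is an equality if some flow is uniform on every layer. Thus Theorem 1 contains the order of the Component Hedge bound.

The digraph of the subset kernel consists of $n$ pairs of parallel edges in series. Here $\Gamma=n/\sqrt{2\pi}$, which is $n$ times Cover's optimal constant. Now append a layer of $\lceil e^{n^2}\rceil$ parallel edges. Our regret remains $O(n\sqrt T)$. The tuned bound of Takimoto and Warmuth for series compositions has order $n^{3/2}\sqrt T$, and $D\sqrt{T\ln(m/D)}$ has order $n^2\sqrt T$.

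Next take a complete binary tree of depth $D$ and merge its leaves into a sink. Then $m_i=2^i$, so the edge flows have many different magnitudes. By (2.2),

$$R_T\sim\tfrac13D^{3/2}\sqrt{2T\ln2}.$$

Finally, take the $n\times n$ grid with edges directed upward and to the right. It has $2n$ layers of at most $2n$ edges. Pólya's urn, run from both terminals, gives a flow of $O(1/i)$ on each edge in the $i$th layer from the nearer terminal. Hence $R_T\sim n\sqrt{2T\ln n}$, whereas (1.1) gives order $n^{3/2}\sqrt T$.

## 4. An Update with One Potential per Vertex

The algorithm rests on a one-dimensional inequality, which we prove in Appendix A.

**Lemma 2** *If $n\ge1$ and $X$ is a $[0,1]$-valued random variable with mean $x$, then*

$$\mathbb E|X-x|+\mathbb E\,\psi_{n-1}(X)\le\psi_n(x).$$

The algorithm stores the cumulative lengths $L=b+d_1+\dots+d_{t-1}$. The initial vector $b$ plays the role of a prior and is zero in Theorem 1. In trial $t$, let $n=T-t+1$ and define

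$$F(y)=\max_{0\le x\le1}\big(xy+\psi_{n-1}(x)\big),\qquad \chi(y)=\frac{F(y+1)-F(y-1)}2.$$

The function $F$ is convex with slopes in $[0,1]$, and $F(y)\ge\max(y,0)$. Given a potential $\pi_u$ for each vertex, the edge $e=(u,v)$ receives

$$y_e=\frac{\pi_v-\pi_u-L_e-\mu_e}{c_e},\qquad x_e=\chi(y_e).\tag{4.1}$$

The algorithm chooses the potentials so that $x$ is a unit flow. It leaves each vertex with probabilities proportional to $x_e$, and arbitrarily if the outflow is zero. Thus $f_t=x$.

We first check that such potentials exist. Fix $\pi_{\rm source}=0$. Every unit flow $f$ satisfies

$$\sum_ec_ef_ey_e=\pi_{\rm sink}-f\cdot(L+\mu).\tag{4.2}$$

Let $\bar F(y)=\frac12\int_{y-1}^{y+1}F$, so that $\bar F'=\chi$ and $\bar F\ge F$. Consider the convex function

$$\Theta(\pi)=\sum_ec_e\bar F(y_e)-\pi_{\rm sink}.$$

Its partial derivatives are the errors in the conservation equations for $x$. For each edge take one path that uses it and one that avoids it. The average $f^0$ of these paths has all coordinates in $[\frac1{2m},1-\frac1{2m}]$. By (4.2),

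$$\Theta(\pi)\ge\frac1{2m}\sum_ec_e|y_e|-f^0\cdot(L+\mu).\tag{4.3}$$

So $\Theta$ has a minimizer, and there $x$ is a unit flow.

**Theorem 3** *For every initial vector $b$, every sequence of lengths and every path $P$,*

$$\sum_{t=1}^T\lambda_t\le\sum_{t=1}^T\ell_{t,P}+\sum_{e\in P}b_e+\max_f\big(\Psi_T(f)-b\cdot f\big).$$

**Proof** We first show that for real $y$, $x=\chi(y)$ and $|\xi|\le1$,

$$F(y-\xi)\le\psi_n(x)+x(y-\xi).\tag{4.4}$$

Let $\hat F=(F(y+1)+F(y-1))/2$. By convexity, $F(y-\xi)\le\hat F-x\xi$. Let $x_\pm$ attain the maxima that define $F(y\pm1)$. These are subgradients of $F$ at $y\pm1$, so $x_-\le x\le x_+$. For either sign,

$$\hat F=F(y\pm1)\mp x=x_\pm y+\psi_{n-1}(x_\pm)+|x_\pm-x|.$$

Average these two identities so that the mean of $x_\pm$ is $x$. Lemma 2 gives $\hat F\le xy+\psi_n(x)$, which proves (4.4).

Now let $V_n(L)=\max_f(\Psi_n(f)-f\cdot L)$. Using (4.2) for $f$, then (4.4), and then (4.2) for the flow $x$ of (4.1), we get

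$$\begin{aligned}V_{n-1}(L+d_t)&=\max_f\sum_ec_e\big(\psi_{n-1}(f_e)+f_e(y_e-\xi_{t,e})\big)-\pi_{\rm sink}\\&\le\sum_ec_eF(y_e-\xi_{t,e})-\pi_{\rm sink}\\&\le\Psi_n(x)+\sum_ec_ex_e(y_e-\xi_{t,e})-\pi_{\rm sink}\\&=\Psi_n(x)-x\cdot L-\lambda_t\;\le\;V_n(L)-\lambda_t.\end{aligned}$$

Sum over the trials and use $V_0(L)=-\min_P\sum_{e\in P}L_e$. ■

Taking $b=0$ proves the upper bound of Theorem 1.

### 4.1 Initial Weights

Like (1.1), the algorithm can use a prior $W_1$ on the paths. Let $p_e>0$ be the prior probability of using $e$. Set $z_e=\sqrt{2\ln(1/p_e)}$ and $b_e=\sigma_Tc_ez_e$. For every $x$,

$$I(x)-z_ex\le\mathbb E(N-z_e)_+\le\varphi(z_e)=p_e/\sqrt{2\pi}.$$

For the standard ranges on any graph of depth $D$, Theorem 3 therefore gives

$$\sum_t\lambda_t\le\sum_t\ell_{t,P}+\sigma_T\Big(\sum_{e\in P}\sqrt{\tfrac12\ln(1/p_e)}+\frac D5\Big)$$

for all paths simultaneously. Each edge is charged for its own probability $p_e$, which is at least $W_{1,P}$ and is often exponentially larger.

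### 4.2 Running Time

For the standard ranges and $b=0$, time polynomial in $m$, $T$ and $1/\delta$ suffices to come within an additive $\delta$ of Theorem 3.

Evaluating $F$ is a one-dimensional concave maximization. Since $\chi$ is $\frac12$-Lipschitz, the gradient of $\Theta$ has a polynomial Lipschitz constant. By (4.3), $\Theta(0)-\min\Theta$ is polynomially bounded, and so is every $|y_e|$ on the set $\{\Theta\le\Theta(0)\}$. Gradient descent thus finds a point of this set with total conservation error at most $\eta$ in $\mathrm{poly}(m,T,1/\eta)$ steps.

Normalize the outflows of $x$ to obtain $f_t$. The vector $x-f_t$ results from forwarding the conservation errors according to the transition probabilities, so $\|x-f_t\|_1\le m\eta$. The proof of Theorem 3 uses conservation of $x$ only in the last line of the final display. Since $\psi_n$ is $2n$-Lipschitz, replacing $x$ by $f_t$ just before that line costs $\mathrm{poly}(m,T)\,\eta$ per trial.

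## 5. Planar Digraphs

From now on the ranges are balanced. Our lower bounds use random sequences, drawn without regard to the algorithm, that satisfy $\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=0$. Every algorithm then has expected total loss $T\sum_{e\in P}\mu_e$. The best path is at least as good as any unit flow $A$, even one that depends on the whole sequence. Hence

$$R_T\ge\sum_ec_e\,\mathrm{gain}(e),\qquad\text{where }\ \mathrm{gain}(e)=-\mathbb E\Big[A_e\sum_t\xi_{t,e}\Big].\tag{5.1}$$

### 5.1 A Circle of Paths

Fix a planar embedding, and let $l_e$ and $r_e$ be the faces to the left and right of $e$. A *circulation* is a real vector on the edges that is conserved at every vertex. The circulations of a plane graph are exactly the vectors $(h(r_e)-h(l_e))_e$, where $h$ is a real function on the faces. Fix a path $P_0$. Every unit flow can then be written as

$$f_e=\mathbf 1[e\in P_0]+h(r_e)-h(l_e),\tag{5.2}$$

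and we may take $h$ to depend affinely on $f$.

**Lemma 4** *For every unit flow $f$ of a planar $G$ there are arcs $\mathcal A_e$ of the circle $\mathbb R/\mathbb Z$, of lengths $f_e$, such that $P(\theta)=\{e:\theta\in\mathcal A_e\}$ is a path for every $\theta$.*

**Proof** By (5.2),

$$\mathbf 1[e\in P_0]+\lfloor h(r_e)-\theta\rfloor-\lfloor h(l_e)-\theta\rfloor=\lfloor h(l_e)+f_e-\theta\rfloor-\lfloor h(l_e)-\theta\rfloor.$$

The left side is a path plus a circulation. The right side is the indicator that $\theta$ lies in the arc $(h(l_e),h(l_e)+f_e]$ modulo one. So this vector is a unit flow with values in $\{0,1\}$. In an acyclic graph such a flow is a path. ■

### 5.2 The Leading Constant

An edge with flow $f_e$ should be one of about $1/f_e$ competitors, and a single path should win the competitions of all sizes. We arrange this by subdividing the circle and letting each cell inherit most of its losses from its parent.

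**Proof of Theorem 1(a)** Let $f$ attain $\Gamma$. The expected maximum of $K$ independent standard normal variables is asymptotic to $\sqrt{2\ln K}$. Fix $K\ge3$, depending only on $\varepsilon$, for which this expectation exceeds $\gamma=(1-\varepsilon)\sqrt{2\ln K}$.

Let $J=\lfloor2\ln m/\ln K\rfloor$. For $0\le j\le J$, divide the circle into $K^j$ equal cells, so that the cells form a $K$-ary tree. Independently in each trial, give the cells signs from the top down. The root receives a fair sign. Each cell of level $j\ge1$ independently copies its parent's sign with probability $\rho_j=\sqrt{1-1/j}$, and otherwise receives a fresh fair sign. The *score* of a cell is the sum of its $T$ signs.

Walk down from the root, always moving to a child of largest score and breaking ties at random. Let $S_j$ be the score of the cell selected at level $j$. Condition on all signs and selections before level $j$. The scores of the $K$ candidates are then independent and identically distributed, with mean $\rho_jS_{j-1}$ and variance $T/j$.

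Each centered score is a sum of independent terms bounded by 2. By the Berry–Esseen theorem, the standardized scores tend in law to a standard normal variable as $T/j\to\infty$, uniformly in the conditioning. Their maximum has second moment at most $K$, so its expectation converges too. Thus, if $T\ge C_\varepsilon\ln m$ with $C_\varepsilon$ large enough,

$$\mathbb ES_j\ge\rho_j\,\mathbb ES_{j-1}+\gamma\sqrt{T/j}\qquad(1\le j\le J).$$

Multiplying by $\sqrt j$ makes this recursion telescope, and we obtain

$$\mathbb ES_j\ge\gamma\sqrt{jT}.\tag{5.3}$$

Rotate all arcs of Lemma 4 by one independent uniform amount. For an edge with $f_e\ge m^{-2}$, let $j_e$ be the largest integer with $K^{j_e}f_e\le\varepsilon$. Then $j_e\le J$. If $j_e\ge1$, the arc $\mathcal A_e$ lies inside a single cell of level $j_e$ with probability at least $1-\varepsilon$. In that event let $\xi_{t,e}$ be the negative of the sign of this cell. In all other cases let $\xi_{t,e}=0$. Given the rotation, the vectors $\xi_t$ are independent and have mean zero.

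We compare with the path $P(\theta)$, where $\theta$ is uniform in the selected leaf. Automorphisms of the tree preserve the law of the signs, act transitively on the leaves, and leave $(S_1,\dots,S_J)$ unchanged. So $\theta$ is uniform on the circle and independent of these scores. Both are independent of the rotation. If $\mathcal A_e$ lies in one cell and contains $\theta$, then that cell is a selected one. For $j_e\ge1$, (5.3) now gives

$$\mathrm{gain}(e)\ge(1-\varepsilon)^2f_e\sqrt{2Tj_e\ln K}.$$

Since $j_e\ln K\ge\ln(1/f_e)-\ln(K/\varepsilon)$, it follows from (2.1) that

$$\mathrm{gain}(e)\ge(1-\varepsilon)^2\sqrt T\Big(I(f_e)-f_e\sqrt{2\ln(K/\varepsilon)}\Big).$$

This also holds when $j_e\le0$, because then $f_e>\varepsilon/K$ and the right side is not positive.

The edges with $f_e<m^{-2}$ contribute at most $m\Delta I(m^{-2})\le\Delta$ to $\Gamma$. Moreover $\sum_ec_ef_e\le\Delta$. By (5.1),

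$$R_T\ge(1-\varepsilon)^2\sqrt T\Big(\Gamma-\Delta-\Delta\sqrt{2\ln(K/\varepsilon)}\Big).$$

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ■

### 5.3 Planar Digraphs of Any Width

For narrow graphs the term $C_\varepsilon\Delta$ is not negligible. Here we let the flow perform a random walk whose step on edge $e$ has standard deviation nearly proportional to $I(f_e)$. The next lemma makes such steps compatible with flow conservation.

**Lemma 5** *There are $a_k\ge0$ such that $I(x)^2=\sum_{k\ge1}a_k\sin^2(\pi kx)$, with uniform convergence on $[0,1]$.*

**Proof** Let $g=I^2$ and $q=\Phi^{-1}$. Both $g$ and $g'=-2qI$ vanish at the endpoints, and $g''=2q^2-2$ is integrable. It is also convex, because $(q^2)''=2(1+q^2)/I^2$.

As in Pólya's criterion, a convex function has a non-negative integral against $\cos(2\pi kx)$ over each period $[i/k,(i+1)/k]$. Two integrations by parts now show that the cosine coefficients of $g$ with $k\ge1$ are non-positive and $O(k^{-2})$. The sine coefficients vanish by symmetry. Subtract the Fourier series at $0$ from the series at $x$, and use $1-\cos2u=2\sin^2u$. ■

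**Proof of Theorem 1(b)** Let $\kappa=\sqrt{2/\pi}$ and fix $\varepsilon>0$. We first find a constant $C$ such that every unit flow $f$ has a symmetric random circulation $z$ with

$$|z_e|\le C\min(f_e,1-f_e),\qquad\mathbb Ez_e^2\le I(f_e)^2,\qquad\mathbb E|z_e|\ge\kappa I(f_e)-\varepsilon.\tag{5.4}$$

Choose $s$ so that $I_s(x)=(\sum_{k\le s}a_k\sin^2(\pi kx))^{1/2}$ is at least $I(x)-\varepsilon/2$ everywhere. With independent uniform phases $\omega_k$, let

$$Y(u)=\sum_{k\le s}\sqrt{a_k/2}\,\cos(2\pi ku+\omega_k).$$

Take $h$ from (5.2). The vector with coordinates $Y(h(r_e))-Y(h(l_e))$ is a symmetric random circulation. Since $Y$ has period one, its coordinate $e$ equals

$$-\sum_{k\le s}\sqrt{2a_k}\,\sin(\pi kf_e)\,\sin\big(2\pi kh(l_e)+\pi kf_e+\omega_k\big).$$

This has variance $I_s(f_e)^2$ and absolute value at most $\sqrt{2s}\,I_s(f_e)$.

Let $z$ be the sum of $s'$ independent copies, divided by $\sqrt{s'}$. By the Berry–Esseen theorem and the bound on second moments, a large enough $s'$ gives the third condition of (5.4), uniformly in $f$. The second holds because $I_s\le I$. The first follows from $|\sin(\pi kx)|\le\pi k\min(x,1-x)$.

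Let $n>C^2$. Then $f+z/\sqrt n$ is a unit flow. Write $x=f_e$ and $X=x+z_e/\sqrt n$. By concavity, $I\ge(1-C/\sqrt n)I(x)$ between $x$ and $X$. Taylor's formula and $I''=-1/I$ give

$$\mathbb EI(X)\ge I(x)\Big(1-\frac1{2n(1-C/\sqrt n)}\Big).$$

Also,

$$\frac1{\sqrt n}+\sqrt{n-1}\Big(1-\frac1{2n(1-C/\sqrt n)}\Big)=\sqrt n-O(1/n).$$

So there is an $n_0\ge C^2$, independent of $f$, such that for $n>n_0$,

$$\mathbb E|X-x|+\kappa\sqrt{n-1}\;\mathbb EI(X)\ge\kappa\sqrt n\,I(x)-\frac{2\varepsilon}{\sqrt n}.\tag{5.5}$$

Let the flow $M_0$ attain $\Gamma$. In trial $t$, put $n=T-t+1$. If $n>n_0$, draw $z$ for the flow $M_{t-1}$, and otherwise take $z=0$. Set

$$M_t=M_{t-1}+z/\sqrt n,\qquad \xi_{t,e}=-\operatorname{sign}(z_e).$$

By symmetry, $\xi_t$ has conditional mean zero and $M_t$ is a martingale. With $A=M_T$ in (5.1), summing (5.5) gives

$$\mathrm{gain}(e)=\sum_t\mathbb E|M_{t,e}-M_{t-1,e}|\ge\kappa\sqrt T\,I(M_{0,e})-4\varepsilon\sqrt T-\sqrt{n_0}.$$

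Sum with the weights $c_e$, divide by $\sqrt T$, and let first $T\to\infty$ and then $\varepsilon\to0$. ■

## 6. Allowing Crossings

### 6.1 Optimality up to a Universal Factor

A general graph has no circle of paths. As a substitute, we split a flow into nearly integral flows without inflating any edge too much. It is essential that the inflation does not depend on the size of the graph. The proof of the following lemma is in Appendix B.

**Lemma 6** *For every unit flow $f$ and integer $n\ge5$ there is a random unit flow $A$ with mean $f$ such that for all edges $e$,*

$$A_e\le n^7f_e,\qquad1-A_e\le n^7(1-f_e),\qquad\mathbb E[A_e(1-A_e)]\le5/n.$$

**Proof of Theorem 1(c)** Let $f$ attain $\Gamma_T$, and put $x_e=\min(f_e,1-f_e)$. If $x_e>0$, the *scale* of $e$ is the power of two $K\ge1$ with $2^{-2K}<x_e\le2^{-K}$. Group these edges by $\log_2K$ modulo 7, and keep a group that contributes at least $\Gamma_T/7$. All other edges receive $\xi_{t,e}=0$. Let $K_1<\dots<K_J$ be the scales in the group, and put

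$$k_j=\lceil K_j/2\rceil,\qquad n_j=20\cdot4^{K_j}.$$

Note that $n_j^7\le2^{45K_j}$ and $\sum_{i<j}K_i\le K_j/127$.

We build a tree of random flows with $f$ at the root. A node of level $j-1$ has $2^{k_j}$ children. Their flows are drawn independently by applying Lemma 6, with parameter $n_j$, to the flow of the parent.

Independently of the flows, we give signs to the nodes. Index the children of a node of level $j-1$ by $\omega\in\{\pm1\}^{k_j}$. Split the trials into $k'=\min(k_j,T)$ blocks, each of size at least $T/(2k')$. The parent draws its own independent fair signs $\epsilon_t$, and child $\omega$ receives the sign $s_t(\omega)=\omega_i\epsilon_t$ when $t$ is in block $i$.

Let $S(v)=\sum_ts_t(v)$ be the score of node $v$. The scores of the children of any node sum to zero. A sum of $r$ fair signs has expected absolute value at least $\sqrt{r/2}$, so the best child has expected score at least $\frac12\sqrt{Tk'}$. Walk down the tree through best children, and let the comparator $A$ be the flow of the final leaf.

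Fix an edge $e$ of scale $K_j$ and write $x=x_e$. Let $B_v$ be the flow on $e$ at node $v$ if $f_e\le1/2$, and one minus that flow otherwise. With sums over the nodes of level $j$, set

$$Z=\max\Big(1,\sum_vB_v\Big),\qquad\xi_{t,e}=\mp\frac1Z\sum_vB_vs_t(v),$$

where the minus sign is used if $f_e\le1/2$. Given the flows, the vectors $\xi_t$ are independent and have mean zero. Let $v^*$ be the node selected at level $j$. Each child's flow has its parent's flow as its mean, so in both cases

$$\mathrm{gain}(e)=\sum_{u,v}\mathbb E[B_uB_v/Z]\;\mathbb E\big[\mathbf 1[v^*=u]\,S(v)\big].$$

The second factor vanishes unless $u$ and $v$ have the same parent. Let $B_1,B_2$ belong to two siblings. By symmetry, and because the scores within a family sum to zero,

$$\mathrm{gain}(e)=\mathbb E\Big[\frac{B_1^2-B_1B_2}{Z}\Big]\mathbb ES(v^*)=\mathbb E\Big[\frac{(B_1-B_2)^2}{2Z}\Big]\mathbb ES(v^*).\tag{6.1}$$

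Every node of level $j-1$ has $B$-value at most $\bar p=x\prod_{i<j}n_i^7$. If level $j$ has $\nu$ nodes, then

$$\nu\bar p\le2^{\,k_j-K_j+46\sum_{i<j}K_i}\le1.$$

Here we use $k_1\le K_1$ for $j=1$, and $k_j=K_j/2$ for $j>1$. In particular $\bar p\le1/2$.

Condition on the flows of level $j-1$ and on $B_1,B_2$. The conditional mean of $Z$ is at most $2+\nu\bar p\le3$, so that of $1/Z$ is at least $1/3$. If $p$ is the $B$-value of the common parent, then

$$\tfrac12\mathbb E(B_1-B_2)^2=\mathbb EB_1^2-\mathbb Ep^2\ge x-\frac5{n_j}-\bar px\ge\frac x4.$$

Hence (6.1) is at least $x\sqrt{Tk'}/24$.

On the other hand, (2.1), $\sigma_T^2\le3T$ and $\ln(1/x)\le4k_j\ln2$ imply

$$\psi_T(f_e)\le x\min\big(5\sqrt{Tk_j},\,2T\big)\le5x\sqrt{Tk'}.$$

So every edge of the group has $\mathrm{gain}(e)\ge\psi_T(f_e)/120$, and (5.1) completes the proof. ■

### 6.2 Planarity Cannot Be Dropped from the Sharp Bound

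**Theorem 7** *There are a constant $\varepsilon_0>0$ and graphs whose paths all have three edges such that, with the standard ranges, $\Gamma/\Delta\to\infty$ and each graph satisfies $\limsup_T R_T/\sqrt T\le(1-\varepsilon_0)\Gamma$.*

**Proof** Take the union of $\lfloor\sqrt n\rfloor$ independent random perfect matchings between $n$ left and $n$ right vertices. A left set and a right set of size at most $n^{0.6}$ span at most $n^{0.7}$ edges in expectation. There are $\exp(O(n^{0.6}\ln n))$ such pairs. By Chernoff's bound for hypergeometric variables, for large $n$ we can fix an outcome in which every such pair spans at most $n^{0.71}$ edges.

Join the source to all left vertices and all right vertices to the sink. With $(h_1,h_2,h_3)=(1,\frac32,1)$, Section 3 gives

$$\Gamma\sim\tfrac12\sqrt{\ln n}\sum_i\sqrt{2h_i}.$$

By minimax duality (Abernethy et al., 2009), $R_T$ is the supremum, over all laws of the length sequence, of

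$$\mathbb E\Big[\sum_t\min_ff\cdot\mathbb E[d_t\mid d_1,\dots,d_{t-1}]-\min_P\sum_t\ell_{t,P}\Big].$$

Fix a law. Let $M_t$ be the conditional expectation, after $t$ trials, of the incidence vector of a best path. Choosing $f=M_{t-1}$ bounds the displayed quantity by $\frac12\sum_t\mathbb E\|M_t-M_{t-1}\|_1$.

Let $e_i$ be the $i$th edge of this best path, and define the random variable $a_i$ by $M_{\lfloor T/2\rfloor,e_i}=n^{-a_i}$. In the first half of the trials, the expected entropy of layer $i$ falls by at most $(h_i-\mathbb Ea_i)\ln n$. As in Neyman (2013), the Pinsker and Cauchy–Schwarz inequalities bound the expected variation of the layer in this half by $\sqrt{T(h_i-\mathbb Ea_i)\ln n}$. For the second half, repeated use of Lemma 2 and then (2.1) give the bound $\sigma_{\lceil T/2\rceil}\sqrt{2\ln n}\;\mathbb E\sqrt{a_i}$.

Up to a factor that tends to one with $T$, the displayed quantity is therefore at most

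$$\tfrac12\sqrt{T\ln n}\sum_i\Big(\sqrt{h_i-\mathbb Ea_i}+\mathbb E\sqrt{a_i}\Big).$$

Expanding $(\sqrt{h_i-\mathbb Ea_i}-\sqrt{h_i/2})^2\ge0$ shows that the $i$th summand is at most

$$\sqrt{2h_i}-\mathbb E\big(\sqrt{a_i}-\sqrt{h_i/2}\big)^2\big/\sqrt{2h_i}.$$

At most $n^{0.6}$ edges of an outer layer have conditional probability at least $n^{-0.6}$. By the choice of the graph,

$$\Pr(a_1\le0.6,\ a_3\le0.6,\ a_2\ge0.72)\le n^{0.71}\,n^{-0.72}.$$

Outside this event some $\sqrt{a_i}$ differs from $\sqrt{h_i/2}$ by more than $0.01$. For large $n$, the three subtracted terms thus total at least a positive absolute constant, whatever the law. ■

## 7. Conclusion

We gave an efficient update for the on-line shortest path problem whose regret bound is the value of a concave flow problem. For balanced ranges it has the optimal leading constant on wide planar graphs. It is asymptotically within a factor $\sqrt{\pi/2}$ of optimal on every planar graph, and within a universal factor on every acyclic graph.

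Several questions remain. Our lower bounds do not cover the ranges $[0,1]$ on graphs whose paths have different numbers of edges. Theorem 7 shows that the leading constant for non-planar graphs needs a different formula, and we do not know whether (2.2) extends to all graphs that exclude a fixed minor. Finally, Weight Pushing keeps two advantages: it takes linear time per trial, and (1.1) improves when the best path has small loss. It would be interesting to combine either property with the sharp constant.

## Appendix A. On the One-Dimensional Inequality

**Proof of Lemma 2** It suffices to prove the inequality for each of the two terms in the definition of $\psi_n$. For the second term, convexity gives $\mathbb E|X-x|\le2x(1-x)$, and concavity gives $\mathbb EX(1-X)\le x(1-x)$. For the first term, let $\alpha=\sigma_{n-1}$ and $\beta=\sigma_n$. We must show that

$$\mathbb E|X-x|+\alpha\,\mathbb EI(X)\le\beta I(x).\tag{A.1}$$

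We may assume that $X$ is not constant. Let $p=\Pr(X>x)$ and $\zeta=2(\mathbf 1[X>x]-p)$, so that $\mathbb E[\zeta X]=\mathbb E|X-x|$. Take $N$ independent of $X$ and put $Z=\zeta+\alpha N$.

Given $X$, the event $\mathcal E=\{N>-\Phi^{-1}(X)\}$ has probability $X$, and $\mathbb E[N\mathbf 1_{\mathcal E}\mid X]=I(X)$. So the left side of (A.1) equals $\mathbb E[Z\mathbf 1_{\mathcal E}]$. Since $\Pr(\mathcal E)=x$, this is at most

$$Q(x)=\mathbb E[Z;Z>z],\qquad\text{where }\Pr(Z>z)=x.$$

We show that $Q\le\beta I$ on $[0,1]$, keeping the law of $Z$ fixed. For $0\le u\le1$, let $g(u)$ be the density of $\alpha N$ at $z+2p-2u$. The density of $Z$ at $z$ is $\rho=(1-p)g(0)+pg(1)$. Computing the contributions of $\alpha N$ and $\zeta$ separately gives

$$Q(x)=\alpha^2\rho+4p(1-p)\int_0^1g(u)\,du.$$

We have $g(u)=g(0)^{1-u}g(1)^u\exp(2u(1-u)/\alpha^2)$. The function $g(0)^{1-u}g(1)^u$ is convex, so the trapezoid rule on two subintervals bounds its integral from above. Therefore

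$$4\int_0^1g(u)\,du\le e^{1/(2\alpha^2)}\Big(\sqrt{g(0)}+\sqrt{g(1)}\Big)^2\le\frac{e^{1/(2\alpha^2)}\rho}{p(1-p)},$$

where the last step is Cauchy–Schwarz. Thus $Q(x)\le\beta^2\rho$.

Now $Q'(x)=z$ and $Q''(x)=-1/\rho$, so $Q''\ge-\beta^2/Q$ wherever $Q>0$. Both $Q$ and $I$ vanish at the endpoints. If $Q-\beta I$ had a positive maximum, then at that point

$$Q''\le\beta I''=-\frac{\beta^2}{\beta I}<-\frac{\beta^2}Q,$$

which is a contradiction. ■

## Appendix B. On Splitting a Flow into Nearly Integral Flows

**Proof of Lemma 6** Consider the finitely valued random unit flows with mean $f$ that satisfy the first two inequalities of the lemma. Their vectors $(\mathbb EA_e(1-A_e))_e$ form a convex set. By the separating hyperplane theorem, it suffices to find, for each probability vector $a$ on the edges, one such flow with

$$\sum_ea_e\,\mathbb EA_e(1-A_e)\le4/n.$$

Fix $a$, and call $a_e$ the weight of $e$. Let $\alpha=1/n$ and $\delta=\alpha^3/5$.

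*Step 1. For every unit flow $h$ there is a unit flow $g$ with*

$$\delta g\le h\qquad\text{and}\qquad\sum_{e:\,g_e=1}a_e\ge a\cdot h-2\alpha.\tag{B.1}$$

Call $e$ *large* if $h_e\ge\alpha$. If there are no large edges, take $g=h$. For large edges, write $e\prec e'$ if a flow of value $\delta$, bounded by $h$, leads from the head of $e$ to the tail of $e'$. This includes the case that the two vertices coincide. In an acyclic graph, consecutive flows of this kind use disjoint edges and can be concatenated. So $\prec$ is a strict partial order.

Every antichain $S$ has $\sum_{e\in S}h_e\le1+\alpha$. Otherwise take a minimal violating antichain, which has at most $3/\alpha$ edges. A random path with mean $h$ contains any given pair of them with probability less than $\delta$. Bonferroni's inequality then gives $\sum_{e\in S}h_e\le1+\delta|S|^2/2<1+\alpha$, a contradiction.

Let $w\le1$ be the largest weight of a chain, and let $w_e$ be the largest weight of a chain ending in $e$. Comparable edges have disjoint intervals $[w_e-a_e,w_e)\subseteq[0,w)$. The edges whose intervals contain a given point therefore form an antichain. Integrating over the point gives

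$$\sum_{e\text{ large}}a_eh_e\le(1+\alpha)w\le w+\alpha.$$

The other edges contribute at most $\alpha$ to $a\cdot h$, so $w\ge a\cdot h-2\alpha$.

Concatenate the connecting flows along a chain of weight $w$. Its first and last edges carry at least $\delta$, so we can extend the result to the source and the sink within $h$. Dividing by $\delta$ gives $g$.

*Step 2.* Decompose $f$ by repeatedly subtracting as much as possible of a heaviest path in the support of the remainder. List the paths in this order, and cut the list into $n^2$ parts of equal mass. Let $h^i$ be the $i$th part, scaled to a unit flow. Let $\tau_i\le1$ be the weight of its first path, and put $\tau_{n^2+1}=0$. By the greedy choice, every path in the support of $h^i$ has weight at most $\tau_i$. Also $a\cdot h^i\ge\tau_{i+1}$.

Now split each $h^i$ further. Write the current remainder as $\rho h$, where $h$ is a unit flow. As long as $\rho\ge\alpha$, take $g$ from Step 1 and subtract $\alpha\delta g$. At each such step,

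$$\tau_{i+1}\le\rho\,a\cdot h+(1-\rho)\tau_i,$$

so $a\cdot h\ge\tau_i-(\tau_i-\tau_{i+1})/\alpha$. Since $a\cdot g\le\tau_i$, (B.1) gives

$$\sum_ea_eg_e(1-g_e)\le a\cdot g-\sum_{e:\,g_e=1}a_e\le\frac{\tau_i-\tau_{i+1}}\alpha+2\alpha.$$

The final remainder has value between $\alpha\delta$ and $\alpha$, and we keep it as one more piece.

We have written $f$ as a convex combination of unit flows whose coefficients are all at least $\alpha\delta/n^2\ge n^{-7}$. Let $A$ be drawn according to these coefficients. The first two inequalities of the lemma follow from this lower bound. Finally,

$$\sum_ea_e\,\mathbb EA_e(1-A_e)\le\frac1{n^2}\sum_i\Big(\frac{\tau_i-\tau_{i+1}}\alpha+3\alpha\Big)\le\frac4n.\qquad■$$
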